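# The Worst-Case Memory Cost of Bayesian Prediction with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging $k$ posterior samples brings the test log loss within $1/k$ of the Bayesian predictor, but it takes $k$ copies of the network. Single-pass methods, variational approximations and distillation try to reach that quality with about one copy. This paper shows that in the worst case no method can. We consider binary labels generated by a ReLU network of any fixed depth with the usual Gaussian prior. The inputs are Gaussian with dimension $k$ times the width, where $k$ is large and the width is large relative to $k$. If the network has $P$ parameters, then at a sample size of order $P/\log^2k$, every predictor stored in $ckP/\log^4k$ bits has excess log loss at least $c/(k\log^2k)$. The architecture, training procedure and running time of the predictor are unrestricted. For one hidden layer with random-sign output weights the logarithms disappear. This determines the worst-case tradeoff over all Bayesian binary classification problems: with $N$ labels and $rN$ bits, for $r\ge1$ and $N$ large relative to $r$, the best excess log loss is $\Theta(1/r)$, and an ensemble of posterior samples attains it.

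## 1 Introduction

A Bayesian neural network predicts by averaging over its posterior. In practice the average is taken over several sets of weights, all of which must be stored and evaluated. Much of approximate inference is an effort to avoid this expense. Mean-field variational inference keeps two numbers per weight, and distillation trains one network to imitate the average (Snelson & Ghahramani, 2005; Korattikara et al., 2015). Wei & Khardon (2024) propose VIFO, in which one deterministic network outputs the mean and variance of the logit.

Wei and Khardon also identify a limit of this approach. Their Theorem 3.2 gives a one-neuron Bayesian network whose mean is not computed by any network of the same architecture, and they turn to ensembles of VIFO to recover the lost quality. Their example is repaired by adding a second neuron, so the main question remains open. Are ensembles necessary, or could a better design reach Bayesian quality at a constant multiple of the size of the base model?

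We show that the cost of an ensemble cannot be avoided in general, even for ordinary networks with Gaussian priors and Gaussian inputs. The reason is that a posterior average can be much more complex than any network in its support. Before the data suffice to identify the hidden units, they already give a little information about every pair of input directions. The Bayesian predictor uses all of it.

There are three results. First, take a ReLU network of fixed depth with $P$ parameters, large width, and input dimension $k$ times the width. At a suitable sample size, excess log loss of order $1/k$ requires order $kP$ bits, up to powers of $\log k$. This applies to every inference method, however it represents its answer. Second, the bound extends to VIFO networks with bounded real weights, at the price of their depth and one more logarithm. Third, we determine the worst-case tradeoff between memory and log loss in binary classification up to absolute constants, for large samples.

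## 2 Stored Predictors

A *Bayesian classification problem* consists of a prior on $\theta$, a distribution of inputs $x$ independent of $\theta$, and functions $\pi_\theta(x)=\mathbb E[y\mid x,\theta]$ for labels $y\in\{-1,1\}$. We draw $\theta$ from the prior and then a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$ of independent examples.

A *predictor* is a function $g$ with values in $[-1,1]$. It gives the label $y$ probability $p_g(y\mid x)=(1+yg(x))/2$. The Bayesian predictor $\bar\pi(x)=\mathbb E[\pi_\theta(x)\mid\mathcal D]$ minimizes expected test log loss. The *excess log loss* of a learned predictor $\hat g$ is

$$
\Delta(\hat g)=\mathbb E\,\mathrm{KL}\big(p_{\bar\pi}(\cdot\mid x)\,\Vert\,p_{\hat g}(\cdot\mid x)\big)\ \ge\ \tfrac12\,\mathbb E\|\hat g-\bar\pi\|_2^2. \tag{1}
$$

Here $\|\cdot\|_q$ is the $L^q$ norm over a fresh input, and the inequality is Pinsker's.

An *$S$-bit learner* is a possibly randomized map from datasets to a set of at most $2^S$ predictors. The set is chosen before the data are seen and may depend on the problem.

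**Remark 2.1.** Any method that keeps $P'$ numbers of $b$ bits each is a $bP'$-bit learner. This includes VIFO, distilled networks, ensembles, Laplace approximations and weight-space variational inference. Computation is free in this model, both in training and in prediction. A variational method, for instance, may integrate exactly over its approximate posterior.

### 2.1 The Network

The lower bounds use a network with $L$ hidden layers of width $M$ and inputs $x\sim\mathcal N(0,I_d)$. With $\phi(u)=\max(u,0)$ and $h^0=x$,

$$
z^l=W_lh^{l-1}+b_l,\qquad h^l=\phi(z^l),\qquad f_\theta(x)=a^\top h^L+b .
$$

All parameters are independent. The entries of $W_1$ are $\mathcal N(0,1/d)$, those of $W_2,\dots,W_L$ and $a$ are $\mathcal N(0,1/M)$, and the biases are $\mathcal N(0,1)$. The likelihood is logistic, so $\pi_\theta=\tanh(f_\theta/2)$. We call this the *Gaussian network*. The *sign network* is the variant with $L=1$ and each $a_j$ uniform on $\pm1/\sqrt M$.

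We take $d=kM$ for an integer $k$. For $k\ge2L+1$ the number of parameters satisfies $Md\le P\le2Md$.

## 3 Expressiveness of Stored Predictors

In this section we ask how close an $S$-bit learner can come to the Bayesian predictor. Ensembles give a benchmark, by standard arguments.

**Theorem 3.1.** *Consider any Bayesian classification problem and any integer $k\ge1$.*

*(a) If $\theta_1,\dots,\theta_k$ are independent posterior samples, then $\hat g=\frac1{k+2}\sum_j\pi_{\theta_j}$ has $\Delta\le1/(k+1)$.*

*(b) There is a learner with $S=k(N+3\log_2k)+1$ bits and $\Delta\le2/k$.*

The learner in (b) stores an encoded ensemble. Our main result is that, on some ordinary networks, no representation gives a substantially better guarantee.

**Theorem 3.2.** *For every $L\ge1$ there are $c>0$ and $k_0$ with the following property. Consider the Gaussian network with $k\ge k_0$, $M\ge k^{2\log k}$ and $d=kM$, and let $dM^{2/3}\le N\le cP/\log^2k$. Every learner with $S\le ckN/\log^2k$ bits satisfies*

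$$
\Delta(\hat g)\ \ge\ \tfrac12\,\mathbb E\|\hat g-\bar\pi\|_2^2\ \ge\ \frac{cN}{kP}.
$$

*In particular, at $N=\lfloor cP/\log^2k\rfloor$ and for some $c'=c'(L)>0$,*

$$
S\le\frac{c'\,kP}{\log^4k}\quad\Longrightarrow\quad\Delta(\hat g)\ge\frac{c'}{k\log^2k}. \tag{2}
$$

*For the sign network, under the same conditions on $k$ and $M$, these statements hold with $\log^2k$ and $\log^4k$ replaced by $1$.*

The two theorems determine the worst-case tradeoff. Let $\Delta^*(N,S)$ be the supremum, over all Bayesian classification problems with $N$ examples, of the infimum of $\Delta$ over $S$-bit learners.

**Corollary 3.3.** *There is an absolute constant $c>0$ such that, for every $r\ge1$ and all $N\ge N_0(r)$,*

$$
\frac cr\le\Delta^*(N,rN)\le\frac8r .
$$

Finite precision is not essential. A VIFO network has outputs $\mu(x)$ and $\sigma(x)$, the latter passed through a softplus. Its predictor is $\mathbb E_{\xi\sim\mathcal N(0,1)}\tanh\big((\mu(x)+\sigma(x)\xi)/2\big)$.

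**Corollary 3.4.** *In the setting of (2), there is $c''=c''(L)>0$ for which the following holds. Fix a fully connected ReLU architecture for VIFO with $L'$ layers and $P'$ real parameters in $[-P',P']$. If $P'L'\log(P'd)\le c''kP/\log^4k$, then every training procedure gives $\Delta\ge c''/(k\log^2k)$.*

The proofs are in Appendix A.1. These results show that no fixed multiple of the size of the base model suffices for Bayesian prediction. In the worst case, excess loss $\varepsilon$ costs a factor of about $1/\varepsilon$ in size, which is what an ensemble pays. They do not say that ensembles are the best choice on every problem.

**Remark 3.5.** The network in Theorem 3.2 depends on $k$, but one problem can be hard at many sizes. Fix a large $J$ and a much larger power of two $M_0$. For each $j\le J$ with $4^j\ge k_0$, take an independent Gaussian network with $k=4^j$, $M=M_0/2^j$, and its own dataset as in (2). A test input comes from a uniformly chosen network, whose index is known. The total parameter count is $P\le2JM_0^2$.

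For $1\le r\le2^J$, apply (2) to the first network with $4^j\ge CrJ^5$, where $C$ is a large constant, treating the other datasets as the learner's randomness. Every $rP$-bit learner then has $\Delta\ge c/(rJ^8)$. An ensemble of $r$ samples has $\Delta\le1/r$.

## 4 The Quadratic Part of the Bayesian Predictor

In this section we derive Theorem 3.2 from a result that does not depend on the upper layers. Let $f_\theta(x)=F(W_1x)$, where $W_1$ is as above and $F$ is any random function independent of $W_1$. Inputs and labels are as in Section 2.1.

The *quadratic part* of a function $g$ is the matrix

$$
T(g)=\mathbb E_x\big[g(x)(xx^\top-I)\big].
$$

Bessel's inequality gives $\|T(g)\|_F\le\sqrt2\|g\|_2$. For a unit vector $v$, put $\Pi_v=I-vv^\top$. We make two assumptions, with parameters $\Lambda,B\ge1$ and $\alpha>0$.

**Assumption 4.1.** With probability at least $1-\Lambda/k$, the function $f_\theta$ is $\Lambda$-Lipschitz and every matrix $R$ with $d$ columns and $\|R\|_{\rm op}\le1$ satisfies

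$$
\big\|R(\nabla f_\theta-\mathbb E_x\nabla f_\theta)\big\|_4^2\le B\Big(\frac{\|R\|_F^2}M+\frac1k\Big).
$$

**Assumption 4.2.** $\ \mathbb E_\theta\min_{|v|=1}\|\Pi_vT(\pi_\theta)\Pi_v\|_F^2\ge\alpha$.

The first says that the fluctuations of the gradient are spread over many directions. The second says that the quadratic part is not confined to one direction. Appendix B verifies both for the networks of Theorem 3.2, with $\Lambda$ and $\alpha$ depending only on $L$. It gives $B=O(\log^2k)$ for the Gaussian network and $B=O(1)$ for the sign network.

The first lemma shows that, apart from one direction, the quadratic part of the Bayesian predictor is small.

**Lemma 4.3.** *Suppose Assumption 4.1 holds, $k\ge4$ and $M\ge k^2$. There is a unit vector $v=v(\theta)$ such that $A=\Pi_vT(\pi_\theta)\Pi_v$ satisfies*

$$
\mathbb E\big\|\mathbb E[A\mid\mathcal D]\big\|_F^2\le CB/k\qquad\text{whenever }N\le c_1Md/B .
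$$

*The constants $C$ and $c_1\in(0,1]$ depend only on $\Lambda$.*

Now consider the empirical quadratic part,

$$
Y=\frac1N\sum_{i=1}^Ny_i(x_ix_i^\top-I).
$$

Since $Y$ is a function of the data, $\mathbb E[A\mid\mathcal D]$ has the same expected inner product with $Y$ as $A$ does, and that is at least $\alpha$. So the posterior mean is small and yet fits the training labels well. The second lemma shows that a matrix with a short description cannot do both.

**Lemma 4.4.** *Let $N\ge d$ and $\beta\ge1$, and let $\mathcal A$ be a fixed set of at most $e^{\beta N}$ symmetric matrices. There is a random variable $\Xi$ with $\mathbb E\,\Xi^2\le C\beta$ such that $|\langle Q,Y\rangle|\le\Xi\|Q\|_F$ for all $Q\in\mathcal A$. Here $C$ is absolute.*

The two lemmas give the general bound.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2 there are positive $c_1,c_2,c_3,C$, depending only on $\Lambda$ and $\alpha$, with the following property. Suppose $k\ge CB$, $M\ge k^3$ and $dM^{2/3}\le N\le c_1Md/B$. Then every learner with $S\le c_3kN/B$ bits satisfies*

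$$
\mathbb E\|\hat g-\bar\pi\|_2^2\ge c_2N/d^2 .
$$

The proofs are in Appendix A.2. They need no formula for the posterior.

## 5 Related Work

The starting point is Theorem 3.2 of Wei & Khardon (2024), which concerns exact representation of a mean-field predictor in a fixed architecture. Our target is the exact Bayesian predictor, and our bound is quantitative and allows any architecture. Sommer & Rügamer (2026) identify the compression of posterior samples as a main problem for sampling-based inference. Corollary 3.3 gives its worst-case limit for binary classification.

Hafez-Kolahi et al. (2021) study Bayesian learning under information constraints, and note that exact Bayesian prediction can need unbounded information about the data. Their lower bounds come from the cost of describing the true parameter. Such bounds cannot detect the effect proved here, where the learner needs far more memory than the true network occupies.

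Brown et al. (2021) and Feldman et al. (2025) prove that accurate learners must memorize training data in certain clustering problems. Andoni et al. (2016) prove $1/\varepsilon^2$ memory lower bounds for sketching worst-case quadratic forms. These are the closest lower bounds we know. They do not treat neural network posteriors or the tradeoff attained by ensembles.

Bayes-optimal learning of random networks with width proportional to the input dimension is studied by Cui et al. (2023), and with quadratically many samples by Maillard et al. (2024). That work concerns the Bayes risk rather than the size of a predictor that approaches it.

Several of our tools are borrowed. Theorem 3.1 combines the classical analysis of Laplace's rule with coding by rejection sampling (Harsha et al., 2010; see also Havasi et al., 2019). Bounding posterior overlaps by a second moment is standard in planted models (Banks et al., 2018). Arguing that a good fit to the training set forces a large model follows Bubeck & Sellke (2021), and Cheng et al. (2022) show that near-optimal linear regression can require such a fit. We also use Gaussian conditioning as in Bolthausen (2014), and the comparison of random frames with Gaussian matrices from Tropp (2012).

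## 6 Conclusion

In Bayesian binary classification with large samples, the worst-case excess log loss is inversely proportional to the memory per label, and posterior ensembles attain this rate. Up to logarithms, the worst case already occurs for ReLU networks of every fixed depth with Gaussian priors. A method that compresses Bayesian prediction much further must therefore use additional structure in the problem.

Our lower bound concerns in-distribution loss, Gaussian inputs, and networks narrower than their input dimension. Networks much wider than their input remain open. Hermite components of higher degree may play the role of the quadratic part there.

## A Proofs

We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_{S_p}$ for the Schatten norm. Unnumbered constants $c,C$ may change from line to line. We use the following known facts.

**(F1)** A standard Gaussian $m\times n$ matrix $G$ with $m\le n$ has $\mathbb E\,s_{\min}(G)\ge\sqrt n-\sqrt m$ and $\Pr(\|G\|_{\rm op}>\sqrt n+\sqrt m+u)\le e^{-u^2/2}$ (Vershynin, 2012).

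**(F2)** Under the standard Gaussian measure, $\operatorname{Var}g\le\|\nabla g\|_2^2$ and $\|g-\mathbb Eg\|_4\le C\|\nabla g\|_4$ (Poincaré inequalities; see Pisier, 1986).

**(F3)** A set $K$ in Euclidean space has a $\delta$-net of log-cardinality at most $C\delta^{-2}(\mathbb E\sup_{Q\in K}\langle G,Q\rangle)^2$, where $G$ is standard Gaussian (Sudakov's inequality; Vershynin, 2018).

**(F4)** For fixed matrices $X_j$, independent standard Gaussians $\xi_j$, an integer $p\ge1$ and $X=\sum_j\xi_jX_j$,

$$
(\mathbb E\|X^*X\|_{S_p}^p)^{1/p}\le Cp\max\Big\{\big\|\textstyle\sum_jX_j^*X_j\big\|_{S_p},\big\|\sum_jX_jX_j^*\big\|_{S_p}\Big\}
$$

(the noncommutative Khintchine inequality; Buchholz, 2001).

**(F5)** For independent positive semidefinite random matrices $Y_i$ and $p\ge3$,

$$
\big(\mathbb E\|\textstyle\sum_iY_i\|_{S_p}^p\big)^{1/p}\le2\big\|\sum_i\mathbb EY_i\big\|_{S_p}+Cp\big(\sum_i\mathbb E\|Y_i\|_{S_p}^p\big)^{1/p}
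$$

(the matrix Rosenthal inequality; Mackey et al., 2014).

The last two are dimension free, so they extend to operators on separable Hilbert spaces by finite-dimensional projection.

### A.1 Proofs in Section 3

**Proof of Theorem 3.1.** (a) Fix $\mathcal D$ and $x$, and write $p_y=p_{\bar\pi}(y\mid x)$. Draw one label from each $\theta_j$ and let $n_y$ count the labels equal to $y$. Then $n_y\sim\mathrm{Bin}(k,p_y)$, so $p_y\mathbb E[1/(n_y+1)]\le1/(k+1)$. The probability $p_{\hat g}(y\mid x)$ is the conditional mean of $(n_y+1)/(k+2)$ given the $\theta_j$. Convexity of KL and Jensen's inequality bound the expected divergence by

$$
\log\sum_yp_y^2\,\mathbb E\frac{k+2}{n_y+1}\le\log\frac{k+2}{k+1}\le\frac1{k+1}.
$$

(b) Before seeing data, draw $k$ lists of $n=2^Nk^3$ independent prior samples. Scan each list, accepting $\theta$ with probability $\prod_ip(y_i\mid x_i,\theta)$, and stop at the first acceptance. Given $\mathcal D$ and success in all lists, the accepted values are independent posterior samples. In that case output the predictor from (a), and otherwise output $0$.

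With $Z=p(y_{1:N}\mid x_{1:N})$, a list fails with probability $\mathbb E\sum_{y_{1:N}}Z(1-Z)^n\le2^N/n=k^{-3}$. Averaged over the lists, $\Delta\le1/(k+1)+k^{-2}\log2\le2/k$. Fix lists that do at least as well as the average. There are at most $n^k+1$ possible outputs. ∎

**Proof of Theorem 3.2.** Appendix B verifies the assumptions of Theorem 4.5 with $B=C\log^2k$, or $B=C$ for the sign network. The conditions $k\ge CB$ and $M\ge k^3$ hold once $k_0$ is large. Apply that theorem and (1), using $P\le2Md$ and $d^2\le kP$. ∎

**Proof of Corollary 3.3.** For the upper bound, use Theorem 3.1(b) with $k=\lfloor r/2\rfloor$ if $r\ge2$, and the predictor $0$ otherwise.

For the lower bound, take the sign network with $k=\max\{k_0,\lceil r/c\rceil\}$, where $c$ and $k_0$ come from Theorem 3.2. Let $M$ be the least width with $N\le cP$. For large $N$ we have $N\ge cP/2$, and all conditions of the theorem hold. Since $rN\le ckN$, we obtain $\Delta\ge c^2/(2k)$, and $k=O(r)$. ∎

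**Proof of Corollary 3.4.** Each weight matrix has operator norm at most $P'^2$. Round all parameters to multiples of $(P'd)^{-CL'}$. Telescoping over layers shows that $\mu$ and $\sigma$ each change by at most $1/(2d)$ in $L^2$, if $C$ is large. The predictor is $1$-Lipschitz in each of them, so it changes by at most $1/d$.

The rounded network takes $O(P'L'\log(P'd))$ bits. Theorem 3.2 and the triangle inequality give $(\mathbb E\|\hat g-\bar\pi\|_2^2)^{1/2}\ge c/(\sqrt k\log k)-1/d$. For large $k_0$ the second term is at most half the first. Now apply (1). ∎

### A.2 Proofs in Section 4

**Proof of Lemma 4.3.** We reveal the shape of the function and the direction of its linear part. We then show that two posterior samples of the remaining directions overlap about as little as two prior samples do.

*Step 1: coordinates.* Write $W_1=(W_1W_1^\top)^{1/2}V$. Then $f_\theta(x)=H(Vx)$, where $V$ is a uniform $M\times d$ matrix with orthonormal rows, independent of the random function $H$. Rotate $\mathbb R^M$, depending only on $H$, so that $\mathbb E\nabla H$ is a multiple of the first basis vector. After this rotation $V$ is still uniform and independent of $H$.

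Let $v$ be the first row of $V$ and $U$ the remaining rows, and put $t=v^\top x$ and $z=Ux$. Given $(H,v)$, the matrix $U$ is a uniform frame of $m=M-1$ vectors in $v^\perp$, which has dimension $n=d-1$. Call its law $\nu$.

The event in Assumption 4.1 depends only on $H$. Until the last step, condition on $(H,v)$ and suppose that this event holds. Write $e(R)=B(\|R\|_F^2/M+1/k)$. Since $\mathbb E\nabla_zH=0$, we have $\|R\nabla_zH\|_4^2\le e(R)$ whenever $\|R\|_{\rm op}\le1$.

*Step 2: the normalized residual.* Define

$$
\Phi=\tanh(H/2),\qquad\bar\Phi(t)=\mathbb E_z\Phi(t,z),\qquad s=1-\bar\Phi^2,\qquad\Psi=\frac{\Phi-\bar\Phi}{\sqrt s}.
$$

Then $s\ge\mathbb E_z(1-\Phi^2)$, and $\nabla_z\Psi=\frac12\sqrt w\,\nabla_zH$ with $w=(1-\Phi^2)^2/s$. The function $\lambda=\log(1-\Phi^2)$ is $\Lambda$-Lipschitz, and $w\le e^\lambda/\mathbb E_ze^\lambda\le e^{\lambda-\mathbb E_z\lambda}$. Gaussian concentration gives $\mathbb Ew^2\le e^{2\Lambda^2}$. By Cauchy–Schwarz,

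$$
\|R\nabla_z\Psi\|_2^2\le Ce(R)\qquad(\|R\|_{\rm op}\le1). \tag{3}
$$

Next,

$$
\partial_t\Psi=(\partial_t\Phi-\bar\Phi')s^{-1/2}+(\Phi-\bar\Phi)\bar\Phi\bar\Phi's^{-3/2}.
$$

From $|\partial_t\Phi|\le\frac\Lambda2(1-\Phi^2)$ we get $\mathbb E_z(\partial_t\Phi)^2\le\Lambda^2s/4$ and $|\bar\Phi'|\le\Lambda s/2$. Also $\mathbb E_z(\Phi-\bar\Phi)^2\le s$. Each of the two terms therefore has $L^2$ norm at most $\Lambda/2$, and

$$
\|\partial_t\Psi\|_2\le\Lambda. \tag{4}
$$

*Step 3: correlation of two frames.* For frames $U,U'$ put $R=UU'^\top$ and $\rho=\mathbb E_x[\Psi(t,Ux)\Psi(t,U'x)]$. We claim that

$$
\rho\le C_1e(R). \tag{5}
$$

Expand $\Psi(t,\cdot)$ in Hermite polynomials, with symmetric coefficient tensors $\Psi_j(t)$ normalized so that $\mathbb E_z\Psi^2=\sum_{j\ge1}\|\Psi_j\|^2$. Then

$$
\rho=\mathbb E_t\sum_{j\ge1}\langle\Psi_j,R^{\otimes j}\Psi_j\rangle,\qquad\|R\nabla_z\Psi\|_2^2=\mathbb E_t\sum_{j\ge1}j\,\|(R\otimes I^{\otimes(j-1)})\Psi_j\|^2 .
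$$

For $j\ge2$, move one factor of $R$ to the left argument, keep a second on the right, and bound the others by $\|R\|_{\rm op}\le1$. By symmetry of $\Psi_j$,

$$
\langle\Psi_j,R^{\otimes j}\Psi_j\rangle\le\|(R^\top\otimes I^{\otimes(j-1)})\Psi_j\|\,\|(R\otimes I^{\otimes(j-1)})\Psi_j\| .
$$

By Cauchy–Schwarz and (3), these terms contribute at most $Ce(R)$ in total.

The term $j=1$ is at most $\mathbb E_t|\Psi_1|^2=\sum_{i\ge0}|\psi_i|^2$, where the vectors $\psi_i$ are the orthonormal Hermite coefficients of $\Psi_1(t)=\mathbb E_z\nabla_z\Psi$. By (4), $\sum_{i\ge k}|\psi_i|^2\le\Lambda^2/k$. Let $R_0$ project onto the span of $\psi_0,\dots,\psi_{k-1}$. By (3) and $M\ge k^2$,

$$
\sum_{i<k}|\psi_i|^2\le\|R_0\nabla_z\Psi\|_2^2\le CB\Big(\frac kM+\frac1k\Big)\le\frac{2CB}k .
$$

This proves (5).

*Step 4: posterior overlap.* Let $\mathbb Q$ be the law of a dataset with Gaussian inputs and $\mathbb E[y\mid x]=\bar\Phi(t)$. Let $\ell_U$ be the density of the data given $U$ with respect to $\mathbb Q$, and let $Z=\int\ell_U\,d\nu(U)$. For numbers $u,u'$ and $|\bar u|<1$,

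$$
\sum_{y=\pm1}\frac{(1+yu)(1+yu')}{2(1+y\bar u)}=1+\frac{(u-\bar u)(u'-\bar u)}{1-\bar u^2}.
$$

Hence $\mathbb E_{\mathbb Q}[\ell_U\ell_{U'}]=(1+\rho)^N\le e^{N\rho}$.

Let $U$ be the true frame and $U'$ a posterior sample. The triple $(U,\mathcal D,U')$ has density $\ell_U\ell_{U'}/Z$ with respect to $\nu\otimes\mathbb Q\otimes\nu$. The quantity $\mathbb E\log Z$ is a KL divergence, so it is nonnegative. With $\eta=\frac n{32}\|R\|_F^2$, Jensen's inequality gives

$$
\mathbb E\eta\le\mathbb E\log(e^\eta Z)\le\log\iint e^{\eta+N\rho}\,d\nu\,d\nu .
$$

Choose $c_1$ so that $NC_1B\le Mn/32$. Then (5) gives $N\rho\le\eta+M^2/32$.

To integrate $e^{2\eta}$, fix $U$ and realize $U'\sim\nu$ as the polar factor of a standard Gaussian $m\times n$ matrix $G$. By rotation invariance, $\mathbb E[G\mid U']=\gamma U'$ for a scalar $\gamma$. By (F1) and $k\ge4$, we have $\gamma\ge\sqrt n-\sqrt m\ge\sqrt n/2$. Convexity yields

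$$
\int e^{2\eta}\,d\nu(U')\le\mathbb E\exp\big(\tfrac14\|UG^\top\|_F^2\big)=2^{m^2/2}.
$$

Therefore $\mathbb E\eta\le M^2$. It follows that $\mathbb E\|R\|_F^2\le64M/k$ and $\mathbb E\,e(R)\le65B/k$.

*Step 5: the quadratic part.* We have $A=U^\top A_0U$, where $A_0=\mathbb E[\Phi\,(zz^\top-I)]=\mathbb E[\nabla_z\Phi\,z^\top]$. Bessel's inequality gives $\|RA_0\|_F^2\le\|R\nabla_z\Phi\|_2^2\le e(R)$. With $A'=U'^\top A_0U'$,

$$
\langle A,A'\rangle=\operatorname{tr}(A_0RA_0R^\top)\le\|R^\top A_0\|_F\|RA_0\|_F\le e(R).
$$

Outside the event of Assumption 4.1 we use $\langle A,A'\rangle\le2$. Averaging over $(H,v)$,

$$
\mathbb E\|\mathbb E[A\mid\mathcal D]\|_F^2\le\mathbb E\|\mathbb E[A\mid\mathcal D,H,v]\|_F^2=\mathbb E\langle A,A'\rangle\le(65B+2\Lambda)/k.\qquad∎
$$

**Proof of Lemma 4.4.** Normalize each nonzero $Q\in\mathcal A$ to have $\|Q\|_F=1$. Write $Q=Q'+Q''$, where $Q'$ keeps the eigenvalues of modulus greater than $\beta^{-1/2}$. Then $\|Q'\|_*\le\sqrt\beta$, so

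$$
|\langle Q',Y\rangle|\le\sqrt\beta\Big(1+\Big\|\frac1N\sum_ix_ix_i^\top\Big\|_{\rm op}\Big).
$$

By (F1) and $N\ge d$, the right side has second moment at most $C\beta$.

For the other part put $\xi_i=x_i^\top Q''x_i-\operatorname{tr}Q''$ and $\lambda=\sqrt\beta/4$. Since $\lambda\|Q''\|_{\rm op}\le1/4$, the chi-squared moment generating function gives $\mathbb Ee^{\pm\lambda\xi_i}\le e^{2\lambda^2}$. Thus

$$
\mathbb E\max_{Q\in\mathcal A}\exp\Big(\lambda\sum_i|\xi_i|\Big)\le e^{\beta N}(2e^{\beta/8})^N\le e^{2\beta N}.
$$

By Markov's inequality, $\max_Q\frac1N\sum_i|\xi_i|$ exceeds $(8+4u)\sqrt\beta$ with probability at most $e^{-u}$. This maximum bounds every $|\langle Q'',Y\rangle|$ and has second moment at most $C\beta$. Let $\Xi$ be the sum of the two bounds. ∎

**Proof of Theorem 4.5.** Put $c_2=(\alpha/18)^2$ and $\delta^2=c_2N/d^2$. Since $\alpha\le2$, we have $\delta^2\le1/k$. Suppose for a contradiction that $\mathbb E\|\hat g-\bar\pi\|_2^2<\delta^2$. Take $A$ from Lemma 4.3 and put $\bar A=\mathbb E[A\mid\mathcal D]$.

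We first turn $\hat g$ into a short description of $\bar A$. The matrix $T(\pi_\theta)-A$ is orthogonal to $A$, has rank at most $2$, and has Frobenius norm at most $\sqrt2$. Its nuclear norm is therefore at most $2$, and so is that of its posterior mean $\bar E=T(\bar\pi)-\bar A$.

By (F1) and (F3), the symmetric matrices of nuclear norm at most $2$ have a Frobenius $\delta$-net of log-cardinality at most

$$
\frac{Cd}{\delta^2}=\frac{Cd^3}{c_2N}\le\frac{CN}{c_2}.
$$

The last step uses $N^2\ge d^2M^{4/3}\ge d^3$. Let $\hat E$ be the net point nearest to $\bar E$, and set $\hat A=T(\hat g)-\hat E$. Then

$$
(\mathbb E\|\bar A-\hat A\|_F^2)^{1/2}\le\sqrt2\delta+\delta\le3\delta .
$$

Set $\beta=2c_3k/B$, with $c_3$ chosen below. If $k/B$ is large enough in terms of $c_2$ and $c_3$, then $\beta\ge1$ and $\hat A$ takes values in a fixed set of at most $e^{\beta N}$ matrices.

We now compute $\mathbb E\langle\bar A,Y\rangle$ in two ways. Since $Y$ is a function of $\mathcal D$ and $\mathbb E[Y\mid\theta]=T(\pi_\theta)$, Assumption 4.2 gives

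$$
\mathbb E\langle\bar A,Y\rangle=\mathbb E\langle A,Y\rangle=\mathbb E\|A\|_F^2\ge\alpha .
$$

On the other hand, $\mathbb E\|Y\|_F^2\le2+(d^2+d)/N\le4d^2/N$. Lemma 4.3 and $\delta^2\le1/k$ give $\mathbb E\|\hat A\|_F^2\le CB/k$. By Lemma 4.4 and Cauchy–Schwarz,

$$
\mathbb E\langle\bar A,Y\rangle=\mathbb E\langle\bar A-\hat A,Y\rangle+\mathbb E\langle\hat A,Y\rangle\le\frac{6\delta d}{\sqrt N}+C\sqrt{\frac{\beta B}k}=\frac\alpha3+C\sqrt{2c_3}.
$$

This last $C$ depends only on $\Lambda$. Choosing $c_3$ with $C\sqrt{2c_3}\le\alpha/3$ gives a contradiction. ∎

## B Verifying the Assumptions for ReLU Networks

Throughout, $k\ge k_0$, $M\ge k^{2\log k}$, and constants depend only on $L$. An event is *likely* if its probability is at least $1-C/k$.

Let $\Omega$ be the event that $|a|$ and all $\|W_l\|_{\rm op}$ are at most $3$. By (F1), $\Omega$ is likely, and these norms have bounded moments of every fixed order. On $\Omega$, the function $f=f_\theta$ and all $h^l$ are $\Lambda_0$-Lipschitz, with $\Lambda_0=3^{L+1}$.

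Let $D_l(x)$ be the diagonal matrix with entries $q_i^l(x)=\mathbf 1\{z_i^l(x)>0\}$. Then $\nabla f=J^\top a$ almost everywhere, where $J=D_LW_L\cdots D_1W_1$.

### B.1 Smoothing

**Lemma B.1.** *The following event is likely and does not involve the output bias: $\Omega$ holds, and there is a smooth $\Lambda_0$-Lipschitz function $\tilde f$ with*

$$
\|\nabla f-\nabla\tilde f\|_4\le1/k,\qquad\big\|\,\|\nabla^2\tilde f\|_{\rm op}\big\|_4\le1/k .
$$

*Proof.* For $\tau\in(0,1)$, convolve $\phi$ with a smooth symmetric probability density scaled to $[-\tau,\tau]$. The result $\tilde\phi$ equals $\phi$ outside that interval and satisfies $|\tilde\phi-\phi|\le\tau$, $0\le\tilde\phi'\le1$ and $|\tilde\phi''|\le C/\tau$. Let $\tilde f$ be the network with the same parameters and activation $\tilde\phi$.

When the $W_l$ have norm at most $3$, we have $|z^l-\tilde z^l|\le C\tau\sqrt M$ and $\|J-\tilde J\|_F\le C\sum_l\|D_l-\tilde D_l\|_F$. Also,

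$$
\big(q_i^l-\tilde\phi'(\tilde z_i^l)\big)^2\le\mathbf 1\{|z_i^l|\le2\sqrt\tau\}+|z_i^l-\tilde z_i^l|^2/\tau .
$$

The Gaussian bias gives $\Pr(|z_i^l|\le2\sqrt\tau)\le C\sqrt\tau$. Moreover $\mathbb E_a|\nabla f-\nabla\tilde f|^2=\|J-\tilde J\|_F^2/M$, and both gradients are bounded on $\Omega$. Hence $\mathbb E[\mathbf 1_\Omega|\nabla f-\nabla\tilde f|^4]\le C\sqrt\tau$.

The chain rule gives

$$
\nabla^2\tilde f=\sum_l\Big(\frac{\partial\tilde z^l}{\partial x}\Big)^{\!\top}\operatorname{diag}\Big(\tilde\phi''(\tilde z_i^l)\,\frac{\partial\tilde f}{\partial\tilde h_i^l}\Big)\frac{\partial\tilde z^l}{\partial x}.
$$

Each $\partial\tilde f/\partial\tilde h_i^l$ is the inner product of $a$ with a vector independent of $a$. That vector has norm at most $3^L$ when the $W_l$ have norm at most $3$, so the fourth moment over $a$ is at most $C/M^2$. Summing over $i$ and $l$ gives $\mathbb E[\mathbf 1_\Omega\|\nabla^2\tilde f\|_{\rm op}^4]\le C/(\tau^4M)$.

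With $\tau=M^{-2/9}$ both expectations are $O(M^{-1/9})$. Markov's inequality finishes the proof, since $M\ge k^{45}$ for large $k_0$. ∎

### B.2 The Gradient Covariance

**Lemma B.2.** *Let $\Gamma=\operatorname{Cov}_x(\nabla f)$, $p=\lceil\log k\rceil$ and $\omega=M^{1/p-1}$. For the Gaussian network it is likely that $\|\Gamma\|_{S_p}\le Cp^2\omega$. For the sign network it is likely that $\|\Gamma\|_{\rm op}\le C/M$.*

*Proof.* We begin with the Gaussian network. For a kernel $K(x,x')$, let $[K]$ be the $S_p$ norm of its integral operator compressed to the mean-zero functions of $x$. This seminorm vanishes on kernels that depend on one argument only, and it is at most the $L^2$ norm of $K$.

Call a random kernel *negligible* if its $L^2$ norm over independent $(\theta,x,x')$ is $O(1/M)$. Since $M\ge k^p$, we have $k/M\le\omega$. So for a negligible kernel it is likely that $[K]\le C\omega$. In Steps 1 to 3, Lebesgue norms are taken over $(\theta,x,x')$.

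*Step 1: forward covariances.* Given the lower layers, the pairs $(z_i^l(x),z_i^l(x'))$ are independent $\mathcal N(0,\Sigma_l)$. The off-diagonal entry of $\Sigma_l$ is $1+\langle h^{l-1}(x),h^{l-1}(x')\rangle/n_l$, where $n_1=d$ and $n_l=M$ otherwise. Each diagonal entry depends on one input only.

There are fixed positive definite matrices $\Sigma_l^*$ with $\|\Sigma_l-\Sigma_l^*\|_4\le C/\sqrt M$. For $l=1$, take $\Sigma_1^*=I+\mathbf 1\mathbf 1^\top$. For the induction let $\mathcal K(\Sigma)=\mathbb E_{Z\sim\mathcal N(0,\Sigma)}\phi(Z)\phi(Z)^\top$, and take $\Sigma_{l+1}^*=\mathbf 1\mathbf 1^\top+\mathcal K(\Sigma_l^*)$. This is positive definite because $Z$ has full support. The map $\mathcal K$ is smooth near $\Sigma_l^*$ and grows at most linearly, so $|\mathcal K(\Sigma_l)-\mathcal K(\Sigma_l^*)|\le C|\Sigma_l-\Sigma_l^*|$. Finally, $\Sigma_{l+1}-\mathbf 1\mathbf 1^\top-\mathcal K(\Sigma_l)$ is an average of $M$ conditionally independent centered terms, and has $L^4$ norm $O(M^{-1/2})$.

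*Step 2: activation patterns.* Put $\kappa_l(x,x')=\frac1M\sum_iq_i^l(x)q_i^l(x')$. Its mean given the lower layers is the positive-orthant probability $\mathcal O(\Sigma_l)$. The function $\mathcal O$ is bounded, and smooth near $\Sigma_l^*$. Hence $\|\kappa_l-\mathcal O(\Sigma_l^*)\|_4\le C/\sqrt M$. By Taylor's theorem, $\mathcal O(\Sigma_l)$ is a fixed affine function of $\Sigma_l$ plus a negligible kernel.

After compression, the off-diagonal entry of $\Sigma_l$ has the same nonzero eigenvalues as $\operatorname{Cov}_x(h^{l-1})/n_l$. On $\Omega$ these are at most $\Lambda_0^2/n_l$ by (F2), and there are at most $n_l$ of them. Since $n_l\ge M$, it is likely that $[\mathcal O(\Sigma_l)]\le C\omega$.

Given the lower layers, the compression of $\kappa_l$ is a sum of $M$ independent positive operators, each of rank at most one and norm at most $1/M$. Apply (F5), and then Markov's inequality at $e$ times the moment bound, which fails with probability at most $e^{-p}\le1/k$. It is thus likely that $[\kappa_l]\le Cp\omega$.

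The $\kappa_l$ lie in $[0,1]$ and are within $O(M^{-1/2})$ of constants in $L^4$. Their product is therefore a fixed affine function of them plus a negligible kernel. So it is likely that

$$
\Big[\prod_l\kappa_l\Big]\le Cp\omega. \tag{6}
$$

*Step 3: Jacobians.* We show that $K(x,x')=\operatorname{tr}(J(x)J(x')^\top)/M$ differs from $\prod_l\kappa_l$ by a negligible kernel. Fix $x,x'$ and let $E_l$ project onto the span of $h^{l-1}(x)$ and $h^{l-1}(x')$. With independent copies $W_l^\circ$ of the weights, set

$$
\hat W_l=W_l^\circ E_l+W_l(I-E_l).
$$

Given all variables from lower layers, $\hat W_l$ has the law of $W_l$ and is independent of $(W_lE_l,b_l)$, which determines $z^l(x)$ and $z^l(x')$. The conditional law of this pair of preactivations depends only on the preceding pair. Hence the $\hat W_l$ are independent of each other and of all preactivations at $x$ and $x'$.

Keep the matrices $D_l$ fixed and replace each $W_l$ by $\hat W_l$ in $\operatorname{tr}(J(x)J(x')^\top)$. Since $W_l-\hat W_l$ has rank at most $2$, the trace changes by $O(1)$ in $L^2$.

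Given the $D_l$, integrating $\hat W_1,\dots,\hat W_L$ in order shows that the new trace has mean $M\prod_l\kappa_l$. Its gradient with respect to $\hat W_l$ has rank at most $M$, and operator norm bounded by a polynomial in the norms of the weight matrices. The entries of $\hat W_l$ have variance at most $1/M$, so (F2) bounds the conditional variance of the trace by a constant. Dividing by $M$ proves the claim. By (6), it is likely that $[K]\le Cp\omega$.

*Step 4: output weights.* Define $X_j:\mathbb R^d\to L^2$ by $X_ju=u^\top(\nabla h_j^L-\mathbb E_x\nabla h_j^L)/\sqrt M$. Put $X=\sum_j(\sqrt Ma_j)X_j$, so that $X^*X=\Gamma$.

The operator $\sum_jX_jX_j^*$ is the compression of $K$. The matrix

$$
\sum_jX_j^*X_j=\frac1M\,\mathbb E_x\big[(J-\mathbb E_xJ)^\top(J-\mathbb E_xJ)\big]
$$

has rank at most $M$, because its range lies in the row space of $W_1$. Its operator norm is at most $\Lambda_0^2/M$ when the $W_l$ have norm at most $3$. Neither operator involves $a$. Applying (F4) over $a$, and Markov's inequality as in Step 2, shows that $\|\Gamma\|_{S_p}\le Cp^2\omega$ is likely.

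*The sign network.* Here $\Gamma=W_1^\top\operatorname{diag}(a)\operatorname{Cov}_x(q^1)\operatorname{diag}(a)W_1$. Let $\Theta$ be the correlation matrix of $W_1x$. It is likely that $\Omega$ holds and every row of $W_1$ has norm at least $1/2$, in which case $\|\Theta\|_{\rm op}\le36$.

The Hermite expansion gives $\operatorname{Cov}_x(q^1)=\sum_{j\ge1}C_j\Theta^{\circ j}C_j$, where the $C_j$ are diagonal, $\sum_jC_j^2\preceq I$, and $\circ$ denotes the entrywise product. By the Schur product theorem, $\Theta^{\circ(j-1)}\circ(36I-\Theta)\succeq0$, which says that $\Theta^{\circ j}\preceq36I$. Hence $\operatorname{Cov}_x(q^1)\preceq36I$ and $\|\Gamma\|_{\rm op}\le C/M$. ∎

### B.3 The Two Assumptions

**Verifying Assumption 4.1.** Work on the events of Lemmas B.1 and B.2. For the Gaussian network, put $B_0=eCp^2$, with $C$ from Lemma B.2. The eigenvalues of $\Gamma$ that exceed $B_0/M$ sum to at most

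$$
(M/B_0)^{p-1}\operatorname{tr}\Gamma^p\le B_0e^{-p}\le B_0/k .
$$

So for $\|R\|_{\rm op}\le1$,

$$
\|R(\nabla f-\mathbb E_x\nabla f)\|_2^2=\operatorname{tr}(R\Gamma R^\top)\le B_0\Big(\frac{\|R\|_F^2}M+\frac1k\Big).
$$

For the sign network this holds with a constant $B_0$.

To pass to $L^4$, note that the function $|R(\nabla\tilde f-\mathbb E_x\nabla f)|$ has gradient of norm at most $\|\nabla^2\tilde f\|_{\rm op}$. By (F2) and Lemma B.1,

$$
\|R(\nabla f-\mathbb E_x\nabla f)\|_4\le\|R(\nabla f-\mathbb E_x\nabla f)\|_2+C/k .
$$

Squaring gives the assumption, with $B=CB_0$ and a large enough constant $\Lambda\ge\Lambda_0$. ∎

**Verifying Assumption 4.2.** For Lipschitz $g$, integration by parts gives $T(g)=\mathbb E_x[\nabla g\,x^\top]$, and so $\|T(g)\|_F\le\|\nabla g\|_2$. Let $Q=T(f)$, and let $\chi$ be either $\phi$ or $\tanh(\cdot/2)$.

On the event of Lemma B.1 we have $\|Q\|_F\le\Lambda_0$. Writing $Q=\mathbb E_x[(\nabla f-\nabla\tilde f)x^\top]+\mathbb E_x\nabla^2\tilde f$ shows that $\|Q\|_{\rm op}\le2/k$.

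The variable $\nabla f^\top Qx$ has mean $\|Q\|_F^2$ and differs from $\nabla\tilde f^\top Qx$ by at most $\Lambda_0/k$ in $L^1$. The gradient of the latter is $\nabla^2\tilde f\,Qx+Q\nabla\tilde f$, whose $L^2$ norm is $O(1/k)$. By (F2), $\nabla f^\top Qx$ is within $O(1/k)$ of its mean in $L^1$. Therefore

$$
\langle T(\chi\circ f),Q\rangle=\mathbb E_x[\chi'(f)\,\nabla f^\top Qx]\ge\|Q\|_F^2\,\mathbb E_x\chi'(f)-C/k. \tag{7}
$$

Suppose for now that $\mathbb E_\theta\|Q\|_F^2\ge c$. The fourth moment of $\|Q\|_F$ is bounded, so the Paley–Zygmund inequality gives $\|Q\|_F\ge c$ with probability at least $c$. The second moment of $\mathbb E_xf-b$ is also bounded. For large $k_0$, the following three conditions thus hold together with probability at least $c$: the event of Lemma B.1, $\|Q\|_F\ge c$, and $|\mathbb E_xf-b|\le C$.

None of the three involves $b$. With conditional probability at least $c$ over $b$, we also have $\mathbb E_xf\in[2\Lambda_0,2\Lambda_0+1]$. Then (F2) and Chebyshev's inequality give $\Pr_x(0<f<4\Lambda_0+1)\ge3/4$, so $\mathbb E_x\chi'(f)\ge c$. By (7), for large $k_0$,

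$$
\langle T(\chi\circ f),Q\rangle\ge c,\quad\|Q\|_F\le\Lambda_0,\quad\|Q\|_{\rm op}\le2/k\qquad\text{with probability at least }c. \tag{8}
$$

We prove the supposition by induction on depth. Let $f_l$ be the network with $l$ hidden layers, and let $f_0(x)=w^\top x+b$ with $w\sim\mathcal N(0,I/d)$. Each coordinate of $z^{l+1}$ is distributed as $f_l$. The output weights are independent and centered with variance $1/M$, so

$$
\mathbb E\|T(f_{l+1})\|_F^2=\mathbb E\|T(\phi\circ f_l)\|_F^2 .
$$

For $l=0$, direct integration gives $\|T(\phi\circ f_0)\|_F=|w|e^{-b^2/(2|w|^2)}/\sqrt{2\pi}$, whose second moment is bounded below. This case covers the sign network as well. For $l\ge1$, use (8) with $\chi=\phi$.

Finally, apply (8) at depth $L$ with $\chi=\tanh(\cdot/2)$. For every unit vector $v$, the matrix $T(\pi_\theta)-\Pi_vT(\pi_\theta)\Pi_v$ has nuclear norm at most $2$. On the event in (8),

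$$
\Lambda_0\|\Pi_vT(\pi_\theta)\Pi_v\|_F\ge\langle\Pi_vT(\pi_\theta)\Pi_v,Q\rangle\ge c-4/k\ge c/2
$$

for all $v$ simultaneously. This proves the assumption, with $\alpha$ depending only on $L$. ∎
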